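# Overrelaxed Block-Iterative Methods for Image Reconstruction from Consistent Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem for the block-iterative simultaneous MART algorithm (BI-SMART) on consistent systems is extended to overrelaxed steps. With $N$ subsets, the correction factors may be raised to any power $0<\omega\le1+\sqrt\mu/(1000N)$, where $\mu$ is the smallest normalized data value. From every positive starting vector the limit is still the solution nearest to that vector in the Kullback–Leibler sense. In the worst case the order $\sqrt\mu/N$ is best possible, for every $N$ and all $\mu\le1/1600$. We also determine, apart from a case of equality, which continuous correction rules converge on all consistent systems. One of them permits every relaxation factor in $(0,2]$.**

## I. Introduction

A discrete model for reconstruction from projections is a system $y=Px$, to be solved for an image $x\ge0$ with $J$ entries. The data vector $y$ has $I$ positive entries, and $P$ is a nonnegative matrix, each column of which has sum one. We consider only the consistent case, in which a nonnegative solution exists. Solutions are compared with a starting vector $z^0>0$ by means of the Kullback–Leibler distance $KL(x,z)=\sum_j[x_j\log(x_j/z_j)+z_j-x_j]$.

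The multiplicative algebraic reconstruction technique (MART) of Gordon *et al.* [1] treats one equation at a time. Its simultaneous form, SMART, is the generalized iterative scaling of Darroch and Ratcliff [2]. Following work of Lent [3] and of Censor and Segman [4], Byrne [5], [6] showed that the block-iterative version, BI-SMART, converges to the solution minimizing $KL(x,z^0)$, however the equations are divided into subsets.

Additive block methods can be relaxed by any factor $0<\omega<2$ [7]. For the multiplicative methods, the general theorems known to us stop at $\omega=1$. This is true of Byrne's later study of admissible parameters [8] and of the underrelaxed Bregman projections of De Pierro and Iusem [9] and Censor and Herman [10]. Bauschke *et al.* [11] allow longer steps in proportion to a symmetry coefficient of the distance, but that coefficient is zero for $KL$.

More is known for special systems. For matrix scaling, Thibault *et al.* [12] obtain global convergence by reducing $\omega$ whenever the distance from the solution might increase. Lehmann *et al.* [13] allow a fixed $\omega<2/(1+\lambda)$, where $\lambda$ is the Birkhoff contraction ratio of the positive matrix being scaled. That matrix is the starting vector in our terminology, so their range depends on $z^0$. Holmes [14] justifies a longer scaling step for distributions defined by determinants.

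Here we extend the theorem of [5] to fixed exponents $\omega>1$, for arbitrary $P$ and arbitrary subsets. The range does not depend on $z^0$, and the limit may have zero entries. Periodic examples show that the range has the correct worst-case order, both in the number of subsets and in the smallest data value. This range is short, so we also ask which functions can replace the power in the correction factor. The answer leads to a small modification of BI-SMART that converges for all $0<\omega\le2$.

## II. The Overrelaxed BI-SMART Algorithm

Partition $\{1,\dots,I\}$ into nonempty subsets $S^1,\dots,S^N$, and write $\sum^n$ for a sum over $i\in S^n$. Let

$$\sigma_n=\max_j\sum\nolimits^nP_{ij},\qquad t_i(z)=\log\frac{y_i}{(Pz)_i}.$$

Given a continuous function $f:\mathbb R\to\mathbb R$ and a vector $z^0>0$, define

$$z_j^{m+1}=z_j^m\exp\Big[\sigma_n^{-1}\sum\nolimits^nP_{ij}\,f(t_i(z^m))\Big] \tag{1}$$

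for $m=0,1,\dots$ and $n=(m\bmod N)+1$. The choice $f(t)=t$ gives BI-SMART. We call the choice $f(t)=\omega t$ *BI-SMART with exponent $\omega$*. With $y_+=\sum_iy_i$, put

$$\mu=\min_n\ \min_{i\in S^n}\frac{y_i}{\sigma_ny_+}.$$

In the consistent case $\min_iy_i/y_+\le\mu\le1$.

*Theorem 1:* Suppose that $y=Px$ has a nonnegative solution and that

$$0<\omega\le1+\frac{\sqrt\mu}{1000N}.$$

Then, for every $z^0>0$, BI-SMART with exponent $\omega$ converges to the unique nonnegative solution minimizing $KL(x,z^0)$. For constant $z^0$ this is the solution of maximum Shannon entropy.

*Theorem 2:* Let $N\ge1$ and $0<\theta\le1/N$. There are a consistent system with $N$ subsets and $\mu\ge(N\theta/40)^2$, and a vector $z^0>0$, for which BI-SMART with exponent $1+\theta$ produces a nonconstant periodic sequence.

Let $\omega^*(N,\mu_0)$ be the supremum of the numbers $\Omega$ such that the conclusion of Theorem 1 holds for all $0<\omega\le\Omega$ and all consistent systems with $N$ subsets and $\mu\ge\mu_0$. Taking $\theta=40\sqrt{\mu_0}/N$ in Theorem 2, we get

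$$\frac{\sqrt{\mu_0}}{1000N}\le\omega^*(N,\mu_0)-1\le\frac{40\sqrt{\mu_0}}{N}\qquad(N\ge1,\ \ 0<\mu_0\le1/1600).$$

We have not optimized the constants. For general $f$ the relevant function is

$$h(u)=e^u-1-u=KL(1,e^u).$$

*Theorem 3:* Let $f$ be continuous, and put $\Delta_f(t)=h(-t)-h(f(t)-t)$.

(a) If $\Delta_f(t)>0$ for all $t\ne0$, then (1) converges to the nonnegative solution minimizing $KL(x,z^0)$, for every consistent system, every partition and every $z^0>0$.

(b) If $\Delta_f(t_0)<0$ for some $t_0$, then there are a consistent system with at most three unknowns, a partition and a vector $z^0>0$ for which (1) does not converge to a solution.

*Corollary:* For $\omega>0$, replace each ratio $r=y_i/(Pz^m)_i$ in BI-SMART by

$$g(r)=\begin{cases}r^\omega,&r\le1,\\ 1+\omega(r-1),&r\ge1;\end{cases} \tag{2}$$

that is, take $f(t)=\log g(e^t)$. The conclusion of Theorem 3(a) holds for this rule if and only if $\omega\le2$.

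The case $\omega=1$ of Theorem 1, or of the Corollary, is the theorem of [5]. Theorem 3(a) is the easy part. It combines the convexity argument of [2], [6] with a scalar descent test that Thibault *et al.* [12, Lemma 1] use for matrix scaling. Part (b) shows that this test cannot be relaxed. We do not settle the borderline case in which $\Delta_f\ge0$ with equality at some $t\neq0$.

Every fixed exponent $\omega>1$ fails the test at large $t$, and the distance from a solution can then increase. Theorem 1 therefore needs a different argument, given in Section IV.

## III. Convergence Under a Descent Condition

Write $|z|=\sum_jz_j$. In this section and the next we divide $y$ and all iterates by $y_+$, so that every solution has $|x|=1$. "Solution" always means nonnegative solution. For $i\in S^n$ put $A_{ij}=P_{ij}/\sigma_n$ and $b_i=y_i/\sigma_n$. Since $\sigma_n\le1$ and $b=Ax$, we have

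$$\sum\nolimits^nA_{ij}\le1\le\sum_{i=1}^IA_{ij},\qquad\sum\nolimits^nb_i\le1,\qquad b_i\ge\mu. \tag{3}$$

Also $(Az)_i=b_ie^{-t_i(z)}$. If a step of (1) takes $z$ to $z'$ using $S^n$, then for every solution $x$,

$$KL(x,z)-KL(x,z')=\sum\nolimits^nb_if(t_i(z))+|z|-|z'|. \tag{4}$$

By (3) and the convexity of the exponential, for $S\subseteq S^n$ and real numbers $a_i$,

$$\exp\Big(\sum_{i\in S}A_{ij}a_i\Big)-1\le\sum_{i\in S}A_{ij}(e^{a_i}-1). \tag{5}$$

The following lemma is the usual last stage of convergence proofs for these methods; compare [6], [8].

*Lemma:* Let the system be consistent and let $f(0)=0$. Let $\Delta\ge0$ be a continuous function that is positive away from $0$. Suppose there is an $m_0$ such that, for all $m\ge m_0$ and all solutions $x$,

$$KL(x,z^m)-KL(x,z^{m+1})\ge\sum\nolimits^nb_i\Delta(t_i(z^m)). \tag{6}$$

Then $\{z^m\}$ converges to the unique solution minimizing $KL(x,z^0)$.

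*Proof:* Fix a solution $x$. Since $KL(x,z^m)$ is bounded, $\{z^m\}$ is bounded, and $z_j^m$ stays away from zero whenever $x_j>0$. Every row has $A_{ij}>0$ for some such $j$, so the $t_i(z^m)$ are bounded. The right side of (6) is summable over $m$. Hence the values $t_i(z^m)$ used at step $m$ tend to zero, and $z^{m+1}-z^m\to0$.

Let $z^*$ be a cluster point of $\{z^{kN}\}$. Along the same subsequence $z^{kN+n-1}\to z^*$ for each $n$, so $z^*$ satisfies the equations of every subset. By (6), $KL(z^*,z^m)$ is eventually nonincreasing. A subsequence tends to zero, so the whole sequence does, and $z^m\to z^*$.

The vector $\log(z^m/z^0)$ lies in the range of $P^T$, and so is orthogonal to $x-z^*$ for every solution $x$. Consequently

$$KL(x,z^0)-KL(z^*,z^0)=KL(x,z^m)-KL(z^*,z^m)\ge-KL(z^*,z^m)\to0.$$

Thus $z^*$ is a minimizer, and it is unique by strict convexity. ∎

*Proof of Theorem 3(a):* By continuity $\Delta_f(0)=-h(f(0))\ge0$, so $f(0)=0$. From (5),

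$$|z'|-|z|\le\sum\nolimits^nb_ie^{-t_i}(e^{f(t_i)}-1).$$

Since $\Delta_f(t)=f(t)-e^{-t}(e^{f(t)}-1)$, identity (4) gives (6) with $\Delta=\Delta_f$. ∎

*Proof of the Corollary:* Let $r=e^t\ne1$, $g=g(r)$ and $\mathcal M=(g-1)/\log g$. Then $\Delta_f(t)=(1-\mathcal M/r)\log g$, and the logarithmic mean satisfies $\sqrt g<\mathcal M<(1+g)/2$.

Let $\omega\le2$. If $r>1$, then $\log g>0$ and $\mathcal M<1+\omega(r-1)/2\le r$. If $r<1$, then $\log g<0$ and $\mathcal M>r^{\omega/2}\ge r$. In both cases $\Delta_f(t)>0$.

If $\omega>2$, then $\Delta_f(t)=\omega(2-\omega)t^2/2+o(t^2)$ is negative for small $t\neq0$. Theorem 3(b), proved in Section V, then applies. ∎

## IV. Convergence Without Descent

We now prove Theorem 1. The entropy statement follows from the first assertion because $|x|$ is the same for all solutions. For $0<\omega\le1$ we have $h((\omega-1)t)<h(-t)$ when $t\ne0$, and Theorem 3(a) applies. So let $\omega=1+\theta$, with $0<\theta\le\sqrt\mu/(1000N)$, and put

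$$L=\log(1/\theta),\qquad T=\frac{L}{4\theta}.$$

Then $L>6.9$, $T>2L$ and $\log(5N/\mu)\le2L$. By convexity,

$$e^{\theta t}\le1+\frac{e^{\theta T}}{T}\,t=1+\frac{4\theta^{3/4}}{L}\,t\le1+\frac t{300}\qquad(0\le t\le T). \tag{7}$$

The idea is that descent can fail only when some $t_i$ falls in one step from a very large value to a small one. Before it can do so again it must climb back. The climb is usually slow, and the row contributes to descent each time it is used on the way.

*Sweep $k$* consists of the $N$ steps from $z^{kN}$ to $z^{(k+1)N}$. Within a given sweep, let $\tau_i$ and $\tau_i'$ be the values of $t_i$ just before and just after the step that uses row $i$. A row with $\tau_i>T$ *drops* if $\tau_i'\le L$, and *lingers* if $\tau_i'>L$. Let $c_k$ be the largest $\tau_i$ among the rows that drop in sweep $k$, with $c_k=0$ if there are none. Define the nonnegative numbers

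$$G_k=\sum_{i:\,\tau_i\ge2}b_i\tau_i,\qquad p_k=\theta c_k+\frac{G_k}{300N},$$

$$s_k=\max\Big\{0,\ \log\frac{|z^{kN}|}{4N}\Big\},\qquad q_k=s_k+p_k.$$

If a row drops in sweep $k$, then $q_k>\theta T>1$. We shall prove that $\sum_kq_k<\infty$.

### A. A Single Step

Consider a step from $z$ to $z'$ using $S^n$. Let $W$ be the set of its lingering rows, and let $v_j=\omega\sum_{i\in W}A_{ij}\tau_i$. Since $z_j'(1-e^{-v_j})\le z_j'v_j$, applying (5) to $z_j'e^{-v_j}/z_j$ gives

$$z_j'-z_j\le z_j\sum_{i\in S^n\setminus W}A_{ij}(e^{\omega\tau_i}-1)+\omega z_j'\sum_{i\in W}A_{ij}\tau_i.$$

Put $E_i=\omega\tau_ie^{-\tau_i'}$ if row $i$ lingers, and $E_i=e^{\theta\tau_i}-e^{-\tau_i}$ otherwise. Summing over $j$, with and without the negative terms, we obtain

$$|z'|-|z|\le\sum\nolimits^nb_iE_i,\qquad\sum_j\max\{0,z_j'-z_j\}\le\sum_{i\in S^n:\,\tau_i>0}b_iE_i. \tag{8}$$

For a lingering row, $E_i\le\omega\theta\tau_i\le\tau_i/300$.

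We claim that every row that does not drop satisfies

$$\omega\tau_i-E_i\ge\tfrac23h(-\tau_i). \tag{9}$$

For a lingering row this follows from $h(-\tau_i)\le\tau_i$. For $\tau=\tau_i\le T$ the left side is $h(-\tau)-h(\theta\tau)$, and $h(\theta\tau)\le h(-\tau)/3$ in each of the following cases.

- If $\tau\le0$, then $h(\theta\tau)\le\theta^2\tau^2/2$ and $h(-\tau)\ge\tau^2/2$.
- If $0\le\tau\le2$, then $h(\theta\tau)\le\theta^2\tau^2$ and $h(-\tau)\ge e^{-2}\tau^2/2$.
- If $2\le\tau\le T$, then $h(\theta\tau)\le\tau/300$ by (7), and $h(-\tau)\ge\tau/2$.

By (4), (8) and (9), a step in which no row drops satisfies

$$KL(x,z)-KL(x,z')\ge\tfrac23\sum\nolimits^nb_ih(-\tau_i) \tag{10}$$

for every solution $x$.

### B. The Sum of the Entries

Let $B_k=\sum_{i:\,\tau_i>0}b_iE_i$, the sum being over the whole of sweep $k$. By (8), $B_k$ bounds the total upward movement of all entries during the sweep.

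We have $E_i\le e^{2\theta}-e^{-2}<1$ when $0<\tau_i<2$. We have $E_i\le1+\tau_i/300$ when $\tau_i\ge2$ and the row does not drop, and $E_i\le e^{\theta c_k}$ when it drops. Since $\sum_ib_i\le N$,

$$B_k\le Ne^{\theta c_k}+G_k/300\le Ne^{p_k}. \tag{11}$$

Therefore

$$|z^m|\le|z^{kN}|+B_k\le5Ne^{q_k}\qquad(kN\le m\le(k+1)N). \tag{12}$$

Next we show that a large sum decays. Let $\hat z_j$ be the minimum of $z_j^m$ over $kN\le m\le(k+1)N$. Then $\tau_i\le\log(b_i/(A\hat z)_i)$. Two applications of the log-sum inequality give

$$|\hat z|\log\frac{|\hat z|}{|z^{kN}|}\le\sum_j\hat z_j\log\frac{z_j^{(k+1)N}}{z_j^{kN}}=\omega\sum_i(A\hat z)_i\tau_i\le\omega|A\hat z|\log\frac N{|A\hat z|}.$$

By (3), $|A\hat z|\ge|\hat z|$. If $|\hat z|\ge N$, the last expression is thus at most $|\hat z|\log(N/|\hat z|)$, and so $|\hat z|^2\le N|z^{kN}|$. Whether or not $|\hat z|\ge N$, it follows that $|\hat z|\le2Ne^{s_k/2}$. Hence

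$$|z^{(k+1)N}|\le|\hat z|+B_k\le4Ne^{s_k/2+p_k},$$

so that $s_{k+1}\le s_k/2+p_k$.

Fix a number $K\ge1$ of sweeps. Let $Q$, $G$ and $C$ be the sums of $q_k$, $G_k$ and $c_k$ over $0\le k<K$. Below, $O(1)$ denotes a constant independent of $K$. Summing the recurrence gives $\sum s_k\le2s_0+2\sum p_k$, and therefore

$$Q\le3\theta C+\frac G{100N}+O(1). \tag{13}$$

### C. The Gain from Large Ratios

Fix a solution $x$ and put

$$V_k=\sum_jx_j\log z_j^{kN}-\min\{|z^{kN}|,\,14N\}.$$

Suppose that $q_k<1$. Then no row drops in sweep $k$, and (12) gives $|z^m|<14N$ throughout the sweep. Thus $V_{k+1}-V_k$ is the decrease of $KL(x,\cdot)$ over the sweep. As $h(-\tau)\ge\tau/2$ for $\tau\ge2$, inequality (10) gives $V_{k+1}-V_k\ge G_k/3$.

Suppose that $q_k\ge1$. Sum the first inequality of (8) over the sweep. Using $|z^{(k+1)N}|\ge0$ and (12), we find

$$\sum_{i:\,\tau_i\le0}b_ie^{-\tau_i}\le|z^{kN}|+B_k+N\le6Ne^{q_k}.$$

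The inequality $u\le q_k+1+e^{u-q_k-2}$, with $u=-\tau_i$, then gives

$$\sum_{i:\,\tau_i\le0}b_i(-\tau_i)\le N(q_k+2).$$

Hence

$$V_{k+1}-V_k\ge\omega\sum_ib_i\tau_i-14N\ge G_k-\omega N(q_k+2)-14N\ge G_k-18Nq_k.$$

In both cases $V_{k+1}-V_k\ge G_k/3-18Nq_k$. Since $|x|=1$, we also have $V_K\le\log|z^{KN}|\le\log(5N)+q_{K-1}$. Summing over $k$ yields

$$G\le57NQ+O(1). \tag{14}$$

### D. The Climb Before a Drop

By (3) and (12), every $\tau_i$ in sweep $k$ is at least $\log(\mu/(5Ne^{q_k}))\ge-(q_k+2L)$. A step of that sweep therefore multiplies each $z_j$ by at least $e^{-\omega(q_k+2L)}$. It follows that the step increases each $t_i$, whether or not row $i$ is in use, by at most $\omega(q_k+2L)$.

Let $\ell=\lfloor1/(50N\theta)\rfloor$. Since $N\theta\le10^{-3}$, we have $\ell\ge1/(53N\theta)$. The sweeps $k<\ell$ contribute $O(1)$ to $C$. For each $k$ with $\ell\le k<K$ and $c_k>0$, choose a row $i(k)$ that drops from the value $c_k$ in sweep $k$, and let $\mathcal W_k=\{k-\ell+1,\dots,k\}$. Call such a $k$ *slow* if

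$$\omega N\sum_{r\in\mathcal W_k}(q_r+2L)\le c_k/2,$$

and *fast* otherwise.

We have $2\omega N\ell L\le T/4<c_k/4$. Thus a fast $k$ satisfies $c_k\le4\omega N\sum_{r\in\mathcal W_k}q_r$. Each $r$ belongs to at most $\ell$ of the sets $\mathcal W_k$, so

$$3\theta\sum_{k\text{ fast}}c_k\le12\omega N\theta\ell\,Q\le Q/4. \tag{15}$$

If $k$ is slow, then $t_{i(k)}\ge c_k/2>L$ at every iterate from the beginning of sweep $k-\ell+1$ until just before the drop. Row $i(k)$ therefore contributes at least $\mu c_k/2$ to $G_r$ for every $r\in\mathcal W_k$. Moreover, it does not drop in any earlier sweep of $\mathcal W_k$. Two slow sweeps with the same chosen row consequently have disjoint sets $\mathcal W_k$, and no contribution is counted twice. Hence $G\ge(\mu\ell/2)\sum_{k\text{ slow}}c_k$, and

$$3\theta\sum_{k\text{ slow}}c_k\le\frac{318N\theta^2}{\mu}\,G\le\frac{318}{10^6}\cdot\frac GN. \tag{16}$$

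Substituting (15) and (16) in (13), and then using (14), we get

$$Q\le\Big[\frac14+57\Big(\frac1{100}+\frac{318}{10^6}\Big)\Big]Q+O(1)\le0.84\,Q+O(1).$$

So $Q$ is bounded independently of $K$, and only finitely many sweeps contain a drop. Inequality (10) holds at all later steps, and the Lemma completes the proof of Theorem 1. ∎

## V. Periodic Sequences in the Consistent Case

In both constructions below $y=P\mathbf 1$, where $\mathbf 1$ is the vector of ones. The iteration is then determined by the partition and the rescaled matrix $A_{ij}=P_{ij}/\sigma_n$. The number $\mu$ is the smallest row sum of $A$, divided by $J$. We do not claim that the periodic sequences attract other sequences. The auxiliary symbols of Section IV are now free for reuse.

### A. Fixed Exponents

To prove Theorem 2 we use the standard logarithmic limit in which a sum of exponentials becomes a maximum. We find a traveling wave for the limiting iteration, and then show that it persists.

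Let $\omega=1+\theta$, $R=\max\{1,\lfloor N/2\rfloor\}$ and $\nu=\lceil3/(R\theta)\rceil$. Since $R\theta\le1$ and $N\le3R$, we have $\nu\ge3$ and $\nu+1\le15/(N\theta)$. Let $K$ be the integer for which

$$\kappa=(K+1)R+\nu-R\omega\nu(\nu+1)/2\in(0,R].$$

As $1<\omega\le2$, we have $\nu\le K<\nu(\nu+1)$. Put

$$d=K+\nu+1\le\nu(\nu+2),\qquad\beta=\frac{\nu(R+\theta)-1}{\kappa}\ge2.$$

*The system.* First let $N=2R$. Take a large $\Lambda$ and put $\epsilon=e^{-\Lambda}$. The unknowns are $X_j$ and $Y_j$, with $j$ taken modulo $d$, and one more unknown $Z$. Each of the first $R-1$ subsets of rows of $A$ consists of the linear forms

$$X_j+\epsilon\sum_{r=0}^KY_{j-r}+\epsilon Z\quad(j\bmod d),\qquad\alpha Z. \tag{17}$$

The $R$th subset is the same with the terms $\epsilon Z$ omitted. We call these $R$ steps a *pass*. The remaining $R$ subsets form a second pass, obtained from the first by the substitution $(X_j,Y_j)\mapsto(Y_j,X_{j-1})$.

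The columns of the $X_j$ and $Y_j$ have sum $\rho=R(1+(K+1)\epsilon)$. Choose $\alpha$ so that the column of $Z$ has the same sum, that is, $2R\alpha+2(R-1)d\epsilon=\rho$. Then $\alpha\to1/2$ as $\Lambda\to\infty$. For large $\Lambda$ the largest column sum in every subset is one. So $P=A/\rho$ has unit column sums, and $A$ is its rescaled matrix.

If $N=2R+1$, add one unknown, started at the value one, and a last subset containing only the equation that this unknown equals one. That step changes nothing. If $N=1$, use only the unknowns $X_j$, with rows $(X_j+\epsilon\sum_{r=0}^KX_{j-r})/\rho$.

In all cases $J\le2d+2\le2(\nu+1)^2$. For large $\Lambda$ we therefore have

$$\mu\ge\frac1{3J}\ge\frac{(N\theta)^2}{1350}\ge\Big(\frac{N\theta}{40}\Big)^2.$$

*The limiting iteration.* Write $X_j=e^{\Lambda u_j}$, $Y_j=e^{\Lambda v_j}$ and $Z=e^{\Lambda w}$. As $\Lambda\to\infty$, the step defined by (17) converges, uniformly on bounded sets, to the Lipschitz map

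$$u_j\mapsto u_j-\omega\max\{u_j,\ v_j-1,\dots,v_{j-K}-1,\ w-1\},\qquad v\mapsto v,\qquad w\mapsto(1-\omega/2)w. \tag{18}$$

In the last step of the pass the entry $w-1$ is absent. For $N=1$ the formula for $u$ holds with $v=u$ and without $w$.

*The wave.* Define

$$U_0=\beta+1,\qquad U_j=\beta-\theta-jR\omega\beta\quad(1\le j\le K+1),$$

$$\gamma_s=1-U_s,\qquad U_{K+s+1}=U_{K+s}+\omega(R-1)+\omega\gamma_s\quad(1\le s\le\nu).$$

Summation gives $U_d-U_0=\omega[\nu(R+\theta)-1-\kappa\beta]=0$, so $U$ is well defined modulo $d$. The values $U_1,\dots,U_{K+1}$ are negative and strictly decreasing, and $1<\gamma_1<\dots<\gamma_\nu$.

Since $\nu R\theta\ge3$, we have $\gamma_\nu=\omega-\beta+\nu R\omega\beta>\nu R\beta$. Hence $\theta\gamma_\nu>3\beta>\beta+1$. Consequently, for $1\le s\le\nu$,

$$U_{K+s}+\omega(R-1)\le U_{K+\nu}+\omega(R-1)=\beta+1-\omega\gamma_\nu<-\gamma_\nu. \tag{19}$$

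Apply the limiting pass to $(u,v,w)=(U,U,0)$. Each maximum in (18) is attained by exactly one entry, as follows.

- For $j=0$ it is $u_0=\beta+1$ in the first step, after which $u_0$ is negative. In the other $R-1$ steps it is $v_0-1=\beta$.
- For $1\le j\le K$ it is $v_0-1=\beta$ in all $R$ steps.
- For $j=K+s$, with $1\le s\le\nu$, the largest of $v_s,\dots,v_{K+s}$ is $v_s$. By (19), $u_j<-\gamma_s$ before every step. So the maximum is $w-1=-1$ in the first $R-1$ steps and $v_s-1=-\gamma_s$ in the last.

In each case the pass takes $u_j$ from $U_j$ to $U_{j+1}$.

*Persistence.* Let $(\mathcal Su)_j=u_{j-1}$. If the first pass takes $(u,v,w)$ to $(u',v',w')$, define

$$\Phi_\Lambda(u,v,w)=(v',\mathcal Su',w').$$

For $N=1$ define $\Phi_\Lambda(u)=\mathcal Su'$. We have shown that the limiting map $\Phi_\infty$ fixes $\xi_0=(U,U,0)$, or $\xi_0=U$ when $N=1$. Since the maximizing entries are unique, $\Phi_\infty$ is affine near $\xi_0$. Let $D$ be its linear part there.

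A vector fixed by $D$ has $w=0$ and $u=v$. By the three cases above it also satisfies

$$u_j=(1-jR\omega)u_0\quad(0\le j\le K+1),\qquad u_{K+s+1}=u_{K+s}-\omega u_s\quad(1\le s\le\nu).$$

Then $0=u_d-u_0=-\omega\kappa u_0$, and the vector is zero. Thus $\mathrm{Id}-D$ is invertible.

Fix a closed ball about $\xi_0$ on which $\Phi_\infty$ is affine and $u$ is nowhere a constant vector. For large $\Lambda$ the continuous map

$$\xi\mapsto\xi_0+(\mathrm{Id}-D)^{-1}\big(\Phi_\Lambda(\xi)-\Phi_\infty(\xi)\big)$$

sends the ball into itself. By Brouwer's theorem it has a fixed point, and this is a fixed point of $\Phi_\Lambda$.

Start the algorithm there. For $N\ge2$, the map $\Phi_\Lambda^2$ is a full sweep followed by the rotation $\mathcal S$ of both $u$ and $v$. For $N=1$, the map $\Phi_\Lambda$ is a sweep followed by $\mathcal S$. So one sweep rotates the starting vector by one place. Sweeps commute with rotation, so the sequence returns after $d$ sweeps. It is not constant, because $u$ is not a constant vector. This proves Theorem 2. ∎

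### B. General Correction Rules

We now prove Theorem 3(b). For the single equation $x=1$, iteration (1) is $t\mapsto t-f(t)$. If $f$ vanishes at some $t\ne0$, this map has a fixed point that is not a solution. If $tf(t)<0$ throughout one of the open half-lines, an iteration started there moves away from zero. By continuity we may therefore assume that $tf(t)>0$ for all $t\ne0$. Then $f(0)=0$ and $t_0\ne0$.

One step will increase the distance from the solution. Many short steps will then carry the error to another coordinate. This adapts the familiar device of turning a vector, at little loss, by many nearby projections.

Put $a=-t_0$ and $s=a+f(t_0)$, and let $\eta=\pm1$ be the sign of $a$. By hypothesis $h(s)>h(a)$. Since $s-a$ has sign $-\eta$, this forces $s$ to have sign $-\eta$. Choose $\alpha$ of sign $-\eta$, so small that

$$\delta=h(s)-h(a)-h(\alpha)>0.$$

Let $h_0(v)=h(v)$ when $\eta v\ge0$, and $h_0(v)=0$ otherwise. This function is continuously differentiable. For $0\le\lambda\le1$ put $v(\lambda)=\alpha+\lambda(a-\alpha)$, and let $u(\lambda)$ be the number of sign $-\eta$ with

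$$h(u(\lambda))=h(\alpha)+h(a)-h_0(v(\lambda))+(1-\lambda)\delta.$$

The right side is positive and has negative derivative. So $\xi=(u,v)$ is a continuously differentiable path from $(s,\alpha)$ to $(\alpha,a)$, and both components of $\xi'$ have sign $\eta$. As $(h-h_0)(v(\lambda))$ is nonincreasing,

$$\langle\xi',e^\xi-\mathbf 1\rangle=\frac d{d\lambda}[h(u)+h(v)]\le-\delta. \tag{20}$$

For a large integer $\ell$ put $\xi_k=\xi(k/\ell)$. For $0\le k<\ell$ put

$$g_k=\eta\ell(\xi_{k+1}-\xi_k)>0,\qquad\tau_k=\log\frac{\langle g_k,\mathbf 1\rangle}{\langle g_k,e^{\xi_k}\rangle}.$$

The $g_k$ and $\tau_k$ are bounded independently of $k$ and $\ell$. By (20) and the uniform continuity of $\xi'$, we have $\eta\langle g_k,\mathbf 1-e^{\xi_k}\rangle\ge\delta/2$ for large $\ell$. Hence the numbers $\eta\tau_k$ lie in a fixed compact subset of $(0,\infty)$, and the $\eta f(\tau_k)$ have a fixed positive lower bound. For large $\ell$, both entries of

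$$r_k=\frac{\xi_{k+1}-\xi_k}{f(\tau_k)}$$

therefore lie in $(0,1)$.

Use three unknowns, the third started at one. The subset with rows $(r_k,0)$ and $(0,0,1)$ has largest column sum one. Since $r_k$ is proportional to $g_k$, its step takes $(\log z_1,\log z_2)$ from $\xi_k$ to $\xi_{k+1}$, and it leaves $z_3=1$.

List the singleton subset $\{(1,0,0)\}$ and then these $\ell$ subsets. Follow them by the same $\ell+1$ subsets with the first two columns exchanged. One sweep moves $(\log z_1,\log z_2)$ through

$$(a,\alpha)\to(s,\alpha)\to\cdots\to(\alpha,a)\to(\alpha,s)\to\cdots\to(a,\alpha).$$

The sequence is periodic and not constant.

It remains to normalize the columns. Without the two singleton subsets, the first two columns have a common sum $\rho<2\ell$, and the third has sum $2\ell$. Multiply the two singleton rows by $2\ell-\rho$, and then divide every row by $2\ell$. The resulting matrix $P$ has unit column sums. Each subset has been multiplied by a constant, which cancels in (1). This proves Theorem 3(b). ∎
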